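\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gG}{\hat g_{\mathrm{GRPO}}}
\newcommand{\gW}{\hat g_{\mathrm{WABC}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{WABC: Weighted Advantage-Based Control Variates and\\
the Price of Credit Assignment with Verifiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critics offer token-level credit assignment in reinforcement learning with
verifiable rewards. For Advantage-Based Control Variates (ABC), an exact critic
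minimizes the covariance of each token's gradient term, but the update is the sum
of these terms. We ask whether an exact critic can be used so that the sum is never
noisier than Group Relative Policy Optimization (GRPO), in any direction and for
any network. For binary rewards we find two sharp thresholds, both explicit in the
success rate $p$ and the group size $n$. The smallest covariance ratio to GRPO that
an unbiased surrogate loss can guarantee is $\kappa_0\in[1-1/n,1)$. To also keep
the noise from growing with the response length, one must accept a ratio
$\kappa_1$, which equals $1-1/n$ at $p=1/2$ but has order $\min\{p^{-2},n/p\}$ on
hard prompts. Both upper bounds come from Weighted ABC (WABC), which multiplies
per-token terms by scalars computed in one backward scan. The guarantee at
$\kappa_1$ extends to learned critics, with an excess controlled by their return
prediction error.
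\end{abstract}

\section{Introduction}

In reinforcement learning with verifiable rewards (RLVR), a language model writes a
long response and receives one reward, often a single bit~\cite{lambert,shao}.
Critic-free methods such as GRPO~\cite{shao} and Dr.~GRPO~\cite{liu} give every
token of the response the same weight. Tokens with no effect on the outcome then
add noise, and this noise accumulates with the length of the response.

A critic can remove it. Pan, Draye and Sch\"olkopf~\cite{abc} study ABC, a form of
trajectory-wise control variates~\cite{cheng}. They prove that, with an exact
critic, each token's term has covariance no larger than under any value baseline.
They also point out that this does not settle the covariance of the sum over
tokens. The distinction matters. On a problem with two tokens, the summed estimator
with an exact critic has $(n-1)/8$ times the variance of Dr.~GRPO on the same $n$
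rollouts (Appendix~\ref{app:example}).

This suggests a question: is the loss a defect of ABC, or does every method that
assigns credit to tokens risk being noisier than GRPO? We show that the answer
depends on the difficulty of the prompt. At success rate $1/2$, a reweighting of
the ABC terms removes the risk entirely. On hard prompts, no choice of token
weights can remove it. Our contributions are:
\begin{enumerate}
\item We construct WABC, an unbiased estimator whose second moment over the whole
trajectory is bounded, for every parametrization, by testing one state at a time
(Theorem~\ref{thm:wabc}).
\item We prove a matching lower bound for all unbiased surrogate losses, including
those that couple the rollouts of a group (Theorem~\ref{thm:lower}). This yields
the exact thresholds $\kappa_0$ and $\kappa_1$ (Theorem~\ref{thm:main}).
\item We give a linear-time version for critics of the form used in Direct
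Advantage Estimation (DAE)~\cite{dae}, and bound its excess covariance by the DAE
residual (Corollary~\ref{cor:learned}).
\end{enumerate}

\section{Background}\label{sec:background}

\paragraph{RLVR}
Fix a prompt. A \emph{problem} consists of a finite tree of prefixes with root
$s_0$, a policy $\pi(a|s)>0$ on its edges, and a nonconstant real return $G$ on its
leaves. Token $a$ leads from $s$ to $sa$. A rollout $s_0,\dots,s_T$ has random
length $T$, and we identify it with its leaf. Let $P(s)$ be the probability of
visiting $s$, let $\one_s$ be the indicator of this event, and let $\E_s$ be the
expectation given it. We write
\[
V(s)=\E_s[G],\qquad A(s,a)=V(sa)-V(s),\qquad p=V(s_0).
\]

\paragraph{Policy Gradients}
A \emph{parametrization} is a differentiable family $\pi_\theta$ that equals $\pi$
at the current parameter. The score of a prefix is $S(s)=\nabla\log P_\theta(s)$,
the sum of its token scores, and $S=S(s_T)$. Then $\E[S]=0$ and $\E_s[S]=S(s)$. The
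gradient of the expected return is $\nabla J=\E[GS]$, and the Fisher matrix is
$F=\E[SS^\top]$. Every function $f$ of the leaf with mean zero is the score of the
family $P_\theta=(1+\theta f)P$. Hence an inequality in the Loewner order $\preceq$
holds for all parametrizations if and only if it holds for all scalar scores of
mean zero.

\paragraph{Estimators}
Given $n\ge2$ independent rollouts, an \emph{estimator} is a random vector
\begin{equation}\label{eq:class}
\hat g=\sum_{s\text{ visited}}\ \sum_a\omega(s,a)\,\nabla\log\pi_\theta(a|s)
\end{equation}
that is unbiased for every parametrization. The weights $\omega$ are square
integrable. They may depend on the entire problem, on all the rollouts and on extra
randomness, but not on the parametrization. This is the form obtained by
back-propagating a surrogate loss of the token probabilities at the visited states.

With $k=1/(n-1)$, Dr.~GRPO rescaled to be unbiased is the leave-one-out
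estimator~\cite{kool}
\[
\gG=k\sum_{i=1}^n(G_i-\bar G)S_i,\qquad \bar G=\frac1n\sum_{i=1}^nG_i .
\]
We call it GRPO for short. With an exact critic, the residual term of ABC
vanishes~\cite{abc}, and the sum over a rollout is
\begin{equation}\label{eq:abc}
\hat g_{\mathrm{ABC}}=\sum_{t<T}\sum_aA(s_t,a)\nabla\pi_\theta(a|s_t).
\end{equation}
A single-rollout rule such as this is averaged over the $n$ rollouts whenever we
compare it with GRPO.

\paragraph{Two Measures of Noise}
The \emph{worst-case ratio} of an estimator is
\[
\rho(\hat g)=\inf\{\lambda\ge0:\ \Cov(\hat g)\preceq\lambda\,\Cov(\gG)
\text{ for every parametrization}\}.
\]
Its \emph{tabular noise} is $\nu(\hat g)=n\operatorname{tr}\Cov(\hat g)$ under the
softmax parametrization with one logit for each pair $(s,a)$. The first measures
how much can be lost relative to GRPO. The second adds up the noise at the
individual states, so it measures the quality of credit assignment. For GRPO, $\nu$
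can grow linearly with the response length. For ABC, $\nu\le\Var(G)$ at every length
(see~\eqref{eq:tab} below).

\section{Weighted Control Variates for Policy Gradient}

We first construct WABC and bound its second moment. We then show that the bound
cannot be improved, and finally pass to learned critics.

The difficulty can be seen on a hard prompt. There GRPO gives failed rollouts very
little weight. It therefore has low variance in any direction in which the token
scores cancel along successful rollouts. Tokens without any advantage may take part
in this cancellation, and an estimator that discards them loses it. The results
below measure exactly how much must be lost.

\subsection{The WABC Estimator}

Our starting point is the covariance of GRPO. The following is the classical
formula for the variance of a sample covariance; see~\cite{zhou} for GRPO as a
U-statistic.

\begin{lemma}\label{lem:grpo}
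Let $w=(G-p)^2+k\Var(G)$. Then
$n\,\Cov(\gG)=\E[wSS^\top]-(1-k)\nabla J\nabla J^\top$.
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}. The lemma suggests measuring the error
of a baseline $\beta\in\R$ at a state $s$ by
\begin{equation}\label{eq:phi}
\Phi_s(\beta)=\E_s\left[\frac{(G-\beta)^2}{w}\right].
\end{equation}
Let $b$ be a function of the state with $b=G$ on the leaves; the main case is
$b=V$. For a nonterminal state $s$, define two functions of a rollout that passes
through $s$ and takes token $a$ there:
\[
\delta_s=b(sa)-b(s),\qquad \varphi_s=\frac{G-b(s)}{w}.
\]

\begin{theorem}[Weighted Advantage-Based Control Variate]\label{thm:wabc}
Let $w$ be any positive function of the leaf, and let $\lambda>0$ satisfy
$\lambda\ge\Phi_s(b(s))$ for all $s$. Along a rollout, define for $t=T-1,\dots,0$
\begin{equation}\label{eq:weights}
c_t=\frac{\lambda-\sum_{t<u<T}c_u\,\E_{s_u}[\delta_{s_u}\varphi_{s_t}]}
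{\lambda-\Phi_{s_t}(b(s_t))+\E_{s_t}[\delta_{s_t}\varphi_{s_t}]},
\end{equation}
with $c_t=1$ if the denominator is zero, and put
\begin{equation}\label{eq:wabc}
\gW=\sum_{t<T}c_t\sum_a\pi(a|s_t)\bigl(b(s_ta)-b(s_t)\bigr)S(s_ta).
\end{equation}
Then $\E[c_t|s_t]=1$. For every parametrization, $\gW$ is unbiased and
\begin{equation}\label{eq:bound}
\E\bigl[\gW\gW^\top\bigr]\preceq\lambda\,\E[wSS^\top].
\end{equation}
Moreover, whenever $\lambda>\Phi_{s_t}(b(s_t))$,
\begin{equation}\label{eq:csq}
\E[c_t^2|s_t]\le\frac{\lambda}{\lambda-\Phi_{s_t}(b(s_t))}.
\end{equation}
\end{theorem}

For $b=V$, the centering of $A$ reduces~\eqref{eq:wabc} to
\[
\gW=\sum_{t<T}c_t\sum_aA(s_t,a)\nabla\pi_\theta(a|s_t).
\]
This is~\eqref{eq:abc} with one scalar weight per token. States at which all
advantages vanish still contribute nothing. By~\eqref{eq:csq}, choosing
$\lambda=2\max_s\Phi_s(V(s))$ at most doubles the second moment of each ABC term.
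The weight $c_t$ depends on the later tokens, which is how it controls the
covariances across time.

\paragraph{Relationship to Operator Completion}
Theorem~\ref{thm:wabc} is optimal on every problem. Among single-rollout rules of
the form~\eqref{eq:class}, the least $\lambda$ for which~\eqref{eq:bound} can hold
for all parametrizations is
\begin{equation}\label{eq:nehari}
\max_s\min_\beta\Phi_s(\beta).
\end{equation}
For $w\equiv1$ this is $\max_s\Var(G|s)$, the squared martingale BMO norm of the
return. The unweighted sum~\eqref{eq:abc} is the adjoint of a martingale
paraproduct, for which the Carleson embedding theorem gives four times this
constant (see~\cite{treil} for the dyadic case). Formula~\eqref{eq:nehari} is a
tree analogue of Arveson's distance formula~\cite{arveson}, and extending an
operator one step at a time without raising its norm is the idea of Parrott's
theorem~\cite{parrott}. Damping a term by those below it also recalls a
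construction of Jones~\cite{jones}. We need explicit weights for a prescribed $b$,
so we give a direct proof that uses none of these results.

\subsection{The Price of Credit Assignment}

From now on, $w$ is the weight in Lemma~\ref{lem:grpo}. Given a problem and a
nonterminal state $s$, its \emph{$L$-padding at $s$} is the following problem. On
reaching $s$, the policy emits $L$ independent fair binary tokens. It then
continues as it would have from $s$, with probabilities and returns that ignore
these filler tokens. Padding changes neither the law of $G$ nor $w$.

\begin{theorem}[Noise on Irrelevant Tokens]\label{thm:lower}
Fix a problem, a nonterminal state $s$, a group size $n$ and $\lambda\ge0$. Suppose
that for infinitely many $L$ there is an estimator $\hat g_L$ on the $L$-padding at
$s$ with $\rho(\hat g_L)\le\lambda$. Then the interval
$I=\{\beta:\Phi_s(\beta)\le\lambda\}$ is nonempty, and along these $L$,
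\begin{equation}\label{eq:lower}
\liminf_{L\to\infty}\frac{\nu(\hat g_L)}{\nu(\gG)}
\ge\frac{\dist(V(s),I)^2}{\E_s[w]},
\qquad\text{where}\quad \nu(\gG)=\tfrac12P(s)\E_s[w]\,L+O(1).
\end{equation}
\end{theorem}

Thus, if $\lambda<\Phi_s(V(s))$, every estimator with ratio at most $\lambda$ keeps
a fixed fraction of GRPO's noise. This holds although the estimator may know that
the filler tokens are irrelevant.

For $G\in\{0,1\}$, the weight $w$ takes the values
\[
w_0=p^2+kp(1-p),\qquad w_1=(1-p)^2+kp(1-p)
\]
on failures and successes. Define
\begin{equation}\label{eq:kappa}
h(v)=\frac{1-v}{w_1}+\frac{v}{w_0},\qquad
\kappa_0=\frac1{(\sqrt{w_0}+\sqrt{w_1})^2},\qquad
\kappa_1=\max_{0\le v\le1}v(1-v)h(v).
\end{equation}
Also let $\chi=(1-2p)^2/(p(1-p))$, and define $\bar\lambda\in(0,\infty]$ by
$1/\bar\lambda=\max\{0,\,1-k-\chi/(1+k)\}$.

\begin{theorem}[Sharp Thresholds for Binary Rewards]\label{thm:main}
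Fix $n\ge2$ and $p\in(0,1)$, and consider the problems with $G\in\{0,1\}$ and
success rate $p$. We have $1-1/n\le\kappa_0<1$ and
$\kappa_0\le\kappa_1<\bar\lambda$.
\begin{enumerate}
\item On every problem, WABC with a suitable $b$ has $\rho\le\kappa_0$. For each
$\lambda<\kappa_0$, some problem admits no estimator with $\rho\le\lambda$.
\item For each $\lambda\in[\kappa_0,\kappa_1)$ there is $\eta>0$ with the following
property. For all large $L$, on some problem of depth $L+2$, every estimator with
$\rho\le\lambda$ has $\nu\ge\eta L$.
\item For each finite $\lambda\in[\kappa_1,\bar\lambda]$, WABC with $b=V$ has
$\rho\le\lambda$ on every problem. If $\lambda>\kappa_1$, then at every depth it
also has
\[
\nu\le\frac{\lambda}{\lambda-\kappa_1}\,p(1-p).
\]
\end{enumerate}
\end{theorem}

By the first part, an exact critic can improve on GRPO in all directions at once,
but the guaranteed saving is at most a fraction $1/n$. By the other two parts,
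$\kappa_1$ is the infimum of the ratios compatible with noise that stays bounded as
responses grow. We call it the \emph{price of credit assignment}. With
$w_{\min}=\min\{w_0,w_1\}$, the bound $h\le1/w_{\min}$ and the choices
$v\in\{1/3,2/3\}$ give
\[
\frac{4}{27\,w_{\min}}\le\kappa_1\le\frac1{4\,w_{\min}}.
\]
Hence $\kappa_1=\Theta(\min\{p^{-2},n/p\})$ for $p\le1/2$. Both thresholds are
symmetric under $p\mapsto1-p$, and both equal $1-1/n$ at $p=1/2$.

\paragraph{General Rewards}
For $\lambda\le1$, Lemma~\ref{lem:grpo} and~\eqref{eq:bound} give $\rho\le\lambda$
for arbitrary real returns. Theorems~\ref{thm:wabc} and~\ref{thm:lower} therefore
give a test for when credit assignment carries no risk. If $\max_s\Phi_s(V(s))<1$,
then WABC with $b=V$ and $\lambda=1$ has $\rho\le1$ and uniformly bounded $\nu$ on
all paddings of the problem. If $\max_s\Phi_s(V(s))>1$, then no family of
estimators has both properties.

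\subsection{Weights from a Learned Critic}

For binary rewards, $(G-\beta)/w=h(\beta)G-\beta/w_0$. All expectations
in~\eqref{eq:weights} are then determined by $b$ and $V$ at the visited states and
their children. For $b=V$, write $v_t=V(s_t)$ and
$\alpha_t=\sum_a\pi(a|s_t)A(s_t,a)^2$. Then
$\E_{s_u}[\delta_{s_u}\varphi_{s_t}]=h(v_t)\alpha_u$, so
\begin{equation}\label{eq:scan}
c_t=\frac{\lambda-h(v_t)\sum_{t<u<T}c_u\alpha_u}
{\lambda-h(v_t)\bigl(v_t(1-v_t)-\alpha_t\bigr)}.
\end{equation}
This needs one running sum and no additional pass through the network.

Now take a fixed critic $(\hat A,\hat V)$ with $\sum_a\pi(a|s)\hat A(s,a)=0$ at
every state. Algorithm~\ref{alg:wabc} applies~\eqref{eq:scan} to its running return
prediction and adds back the residual. With all $c_t$ replaced by $1$, it would be
the summed ABC estimator with value estimates $v_t$.

\begin{algorithm}[t]
\caption{WABC for one rollout with a binary reward}\label{alg:wabc}
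\begin{algorithmic}[1]
\Require Rollout $(s_0,a_0,\dots,s_T)$, return $G$, critic $(\hat A,\hat V)$,
constants $w_0,w_1$ and $\lambda>\kappa_1$
\State $v_t\gets\hat V(s_0)+\sum_{u<t}\hat A(s_u,a_u)$ for $t=0,\dots,T$
\State $z\gets v_T(1-v_T)$
\For{$t=T-1,\dots,0$}
\State $\alpha_t\gets\sum_a\pi(a|s_t)\hat A(s_t,a)^2$
\State $c_t\gets\bigl(\lambda-h(v_t)z\bigr)\big/
\bigl(\lambda-h(v_t)(v_t(1-v_t)-\alpha_t)\bigr)$
\State $z\gets z+c_t\alpha_t$
\EndFor
\State \Return $(G-v_T)S+\sum_{t<T}c_t\sum_a\hat A(s_t,a)\nabla\pi_\theta(a|s_t)$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:learned}
Let $G\in\{0,1\}$, let $\lambda\in(\kappa_1,\bar\lambda]$ be finite, and suppose
that the predictions $v_t$ lie in $[0,1]$ on every rollout. Then the average
$\hat g$ of Algorithm~\ref{alg:wabc} over $n$ rollouts is unbiased. If also
$|G-v_T|\le\epsilon$ on every rollout, then for every parametrization
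\[
\Cov(\hat g)\preceq\lambda\,\Cov(\gG)
+\frac{\epsilon}{n}\Bigl(\frac{\lambda}{w_{\min}}+2\sqrt\lambda+\epsilon\Bigr)F .
\]
\end{corollary}

The quantity $G-v_T$ is the residual whose square DAE minimizes. Unbiasedness also
holds if $w_0$, $w_1$ and $\kappa_1$ are computed from a fixed estimate of $p$ in
$(0,1)$.

\section{Numerical Examples}

We evaluate the formulas at $n=16$, the group size of the Dr.~GRPO baseline
in~\cite{abc}. Table~\ref{tab:kappa} lists the thresholds. No training runs are
involved.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Success rate $p$ & $0.5$ & $0.4$ & $0.25$ & $0.1$ & $0.01$\\
\midrule
Best guaranteed ratio $\kappa_0$ & $0.938$ & $0.938$ & $0.939$ & $0.943$ & $0.965$\\
Price of credit assignment $\kappa_1$ & $0.938$ & $1.07$ & $2.11$ & $9.35$ & $195$\\
\bottomrule
\end{tabular}
\caption{The thresholds~\eqref{eq:kappa} for $n=16$, rounded.}\label{tab:kappa}
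\end{table}

\paragraph{Balanced Prompts}
At $p=1/2$, WABC with $b=V$ and $\lambda=1$ is never noisier than GRPO, and it has
$\nu\le4$ at every response length. The ratio of ABC is at least $15/8$ on the
problem of Appendix~\ref{app:example}.

\paragraph{Hard Prompts}
At $p=0.1$ we have $w_0=0.016$ and $w_1=0.816$. Consider a state with $V(s)=0.85$,
such as one reached after the key step of a solution, and take $\lambda=1$. Then
$\max I<0.178$ and $\E_s[w]=0.696$. By~\eqref{eq:lower}, an estimator that is never
noisier than GRPO keeps more than $64\%$ of GRPO's tabular noise on long paddings
at $s$. If we instead accept the ratio $2\kappa_1\approx18.7$, then WABC has
$\nu\le0.18$ at every length.

\section{Related Work}

\paragraph{RLVR}
Zhou et al.~\cite{zhou} analyze the GRPO gradient as a U-statistic and show that it
is asymptotically equivalent to using the exact prompt-level baseline. Wei et
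al.~\cite{wei} compare PPO with GRPO across batch sizes and horizons, and explain
the outcome by a trade-off between critic bias and variance. The obstruction in
Theorem~\ref{thm:main} is present even for unbiased estimators with exact critics.

\paragraph{Control Variates and Variance Reduction}
Greensmith et al.~\cite{greensmith} derive variance-optimal baselines, and Li et
al.~\cite{otb} derive a token-level baseline for language models. Trajectory-wise
control variates~\cite{cheng} and ABC~\cite{abc} have optimality guarantees for
individual time steps.

The closest work is that of Zhao, Zhang and Wang~\cite{zhao}. They show that, with
shared parameters, an exact action-value control variate can be arbitrarily far
from optimal for the summed gradient. They compute a correction for a given network
from conditional expectations of later gradient terms. Earlier, Huang and
Jiang~\cite{huang} obtained zero variance in deterministic environments from exact
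knowledge of $Q^{\pi_\theta}$ and $\nabla_\theta Q^{\pi_\theta}$. Both methods use
gradient information from states that were not visited, so they lie
outside~\eqref{eq:class}. Our results determine what a scalar critic can guarantee
without such information. We are not aware of an earlier sharp comparison with GRPO
that holds for the summed gradient and for all parametrizations.

\section{Discussion}

The optimality of each ABC term does not protect their sum. Part of the loss can be
avoided, and a backward scan over the critic's outputs avoids it. The remainder is
the factor $\kappa_1$, which applies to every unbiased surrogate loss whose noise
stays bounded in the response length. It is below one near $p=1/2$ and large on very
hard or very easy prompts. To beat it, a method must leave our setting, for example
by using the structure of the network, sampling differently or accepting bias.

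\paragraph{Limitations}
The ratio $\rho$ is a worst case over directions, and a particular network may not
contain the bad ones. We have not tested WABC on language models, and it does not
dominate ABC (Appendix~\ref{app:example}). The analysis concerns one on-policy
update with deterministic transitions, without clipping or reward standardization.
At the single value $\lambda=\kappa_1$, we do not determine whether $\nu$ can be
bounded uniformly over problems. Finally, Corollary~\ref{cor:learned} needs
predictions in $[0,1]$, and we do not claim that its constant is sharp.

\appendix

\section{Exact-Critic Counterexample}\label{app:example}

The first token ends in success with probability $1/4$, ends in failure with
probability $1/4$, and otherwise leads to a state $s$. At $s$, a fair binary token
decides the outcome. Thus $p=V(s)=1/2$, $\alpha_0=1/8$, and $\alpha_1=1/4$ if $s$ is
visited.

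Take $P_\theta\propto e^{\theta G}P$. Then $S=G-1/2$, each token score equals the
token's advantage, and $\nabla J=1/4$. On one rollout,
\[
\hat g_{\mathrm{ABC}}=\tfrac18+\tfrac14\one_s,\qquad
\Var(\hat g_{\mathrm{ABC}})=\tfrac1{64}.
\]
Since $w=(1+k)/4$, Lemma~\ref{lem:grpo} gives $n\Var(\gG)=(1+k)/16-(1-k)/16=k/8$.
The ratio of the variances on $n$ rollouts is therefore $(n-1)/8$.

For WABC with $\lambda=\kappa_1=1/(1+k)$, formula~\eqref{eq:scan} gives $c_1=1$ and
$c_0=2(1-\one_s)$. Hence $\gW=1/4$ on every rollout. For the score $S=A(s_0,a_0)$
the roles are reversed: ABC is constant, while WABC has variance $1/64$. This is
still below $n\Var(\gG)=(1+3k)/64$.

\section{Proofs}\label{app:proofs}

As explained in Section~\ref{sec:background}, it suffices to prove the matrix
inequalities for a scalar score $S$ with mean zero. We write $D=\E[GS]$.

\begin{proof}[Proof of Lemma~\ref{lem:grpo}]
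With $R=G-p$,
\[
\gG=\frac1n\sum_iR_iS_i-\frac1{n(n-1)}\sum_{i\ne j}R_iS_j .
\]
Both $R$ and $S$ have mean zero. So a term $R_iS_j$ with $i\ne j$ is uncorrelated
with every $R_lS_l$, and with every term of the second sum other than itself and
$R_jS_i$. Therefore
\[
n\Var(\gG)=\E[R^2S^2]-D^2+k\bigl(\Var(G)\E[S^2]+D^2\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wabc}]
For a nonterminal state $x$, regard the weight $c_x$ attached to $x$ and the
increment $\delta_x$ as functions of the leaf that vanish outside the subtree of
$x$. On the functions of the leaves below $s$, with the inner product given by
$\E_s$, define
\[
K_sf=\sum_xc_x\,\E_x[\delta_xf],\qquad\text{with adjoint}\qquad
K_s^*Y=\sum_x\delta_x\,\E_x[c_xY].
\]
The sums run over the nonterminal states at or below $s$. Let $N_s$ be $K_s$ without
the term $x=s$; it acts as $K_{sa}$ below each child $sa$. Abbreviate
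$\Phi_s=\Phi_s(b(s))$ and $r_s=G-b(s)$. Then $\gW=K_{s_0}S$, and~\eqref{eq:weights}
reads
\[
c_s=\frac{\lambda-N_s\varphi_s}{d_s},\qquad
d_s=\lambda-\E_s\left[\frac{r_s(r_s-\delta_s)}{w}\right].
\]
We prove by induction from the leaves that $\E_s[c_s]=1$ for nonterminal $s$, and
that
\begin{equation}\label{eq:dual}
\E_s\bigl[(K_s^*Y)^2/w\bigr]\le\lambda\,\E_s[Y^2]\qquad\text{for all }Y.
\end{equation}
At a leaf, $K_s=0$. Let $s$ be nonterminal, and assume both claims strictly below
$s$. Averaging over the children shows that~\eqref{eq:dual} holds with $N_s^*$ in
place of $K_s^*$.

\emph{The denominator.} Below $sa$ we have $r_s-\delta_s=r_{sa}$. The identity
$2r(r-\delta)=r^2+(r-\delta)^2-\delta^2$ gives
\[
2d_s=(\lambda-\Phi_s)+\sum_a\pi(a|s)(\lambda-\Phi_{sa})+\E_s[\delta_s^2/w].
\]
All three terms are nonnegative. If $d_s=0$, then $\delta_s=0$, so $K_s=N_s$ and
both claims hold with $c_s=1$. Assume now that $d_s>0$.

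\emph{The mean.} Since $\E_x[c_x]=1$ below $s$, the sum defining $N_s^*1$ telescopes
to $r_s-\delta_s$. Hence
$\E_s[N_s\varphi_s]=\E_s[\varphi_s(r_s-\delta_s)]=\lambda-d_s$. It follows that
$\E_s[c_s]=1$ and $K_s^*1=r_s$.

\emph{The norm.} Write $Y=\ell+Y_0$ with the constant $\ell=\E_s[c_sY]$. Then
$\E_s[c_sY_0]=0$, so $K_s^*Y=\ell r_s+N_s^*Y_0$. Expanding both squares,
\begin{align*}
\lambda\E_s[Y^2]-\E_s\bigl[(K_s^*Y)^2/w\bigr]
={}&\ell^2(\lambda-\Phi_s)+2\ell\,\E_s\bigl[(\lambda-N_s\varphi_s)Y_0\bigr]\\
&+\Bigl(\lambda\E_s[Y_0^2]-\E_s\bigl[(N_s^*Y_0)^2/w\bigr]\Bigr).
\end{align*}
The first and last terms are nonnegative, and the middle term is
$2\ell d_s\E_s[c_sY_0]=0$. This completes the induction.

\emph{Conclusions.} By the Cauchy--Schwarz inequality and~\eqref{eq:dual},
\[
\E_s[(K_sf)^2]=\E_s[f\,K_s^*K_sf]
\le\E_s[wf^2]^{1/2}\bigl(\lambda\E_s[(K_sf)^2]\bigr)^{1/2}.
\]
So for every $f$, whether or not it has mean zero,
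\begin{equation}\label{eq:primal}
\E_s[(K_sf)^2]\le\lambda\,\E_s[wf^2],
\end{equation}
and the same holds for $N_s$. Taking $s=s_0$ and $f=S$ gives~\eqref{eq:bound}.
Unbiasedness follows from $\E[K_{s_0}S]=\E[S\,K_{s_0}^*1]=\E[S(G-b(s_0))]=D$.

Finally, suppose that $\eta=\lambda-\Phi_s>0$, so that $d_s>0$. We have
$\E_s[(N_s\varphi_s)^2]\le\lambda\E_s[w\varphi_s^2]=\lambda\Phi_s$. Thus
\[
\E_s[c_s^2]\le\frac{\lambda^2-2\lambda(\lambda-d_s)+\lambda\Phi_s}{d_s^2}
=\frac{\lambda(2d_s-\eta)}{d_s^2}\le\frac\lambda\eta,
\]
where the last step is $(d_s-\eta)^2\ge0$.
\end{proof}

\paragraph{Remark}
The proof does not use that $G$ is nonconstant. For $b=V$ it has two further
consequences. First, $\E_x[\delta_x]=0$, so $K_{s_0}$ annihilates constants,
and~\eqref{eq:primal} improves to
\begin{equation}\label{eq:shift}
\E[\gW^2]\le\lambda M(S),\qquad M(S)=\min_{m\in\R}\E[w(S-m)^2].
\end{equation}
Second, under the tabular softmax, the ABC term at $s_t$ has entries
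$\pi(a|s_t)A(s_t,a)$ in the logits of $s_t$ and vanishes elsewhere. Its squared norm
is at most $\alpha_t$. Also $\E\sum_t\alpha_t=\Var(G)$, by orthogonality of the
increments of the martingale $V(s_t)$. Therefore
\begin{equation}\label{eq:tab}
\nu\le\E\sum_{t<T}c_t^2\alpha_t\le\Var(G)\max_s\E_s[c_s^2].
\end{equation}
The same computation with $c_t\equiv1$ applies to ABC.

\medskip
For the lower bounds, let $Z[f]$ be the output of an estimator when the score is the
mean-zero function $f$. The token scores are $\E_{ya}[f]-\E_y[f]$, so $Z[f]$ is
linear in $f$, and $\E Z[f]=\E[Gf]$. If $f$ vanishes outside the subtree of a state
$x$, then $\E_x[f]=0$, and all token scores outside that subtree vanish.
By~\eqref{eq:class}, $Z[f]=0$ unless some rollout visits $x$. We call this property
\emph{locality}.

\begin{proof}[Proof of~\eqref{eq:nehari}]
Let $b(s)$ minimize $\Phi_s$, and let $\Phi_s^{\min}$ be the minimum value.
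Theorem~\ref{thm:wabc} with this $b$ gives the upper bound. For the lower bound, the
first-order condition says that $\E_s[\varphi_s]=0$, so $f=\one_s\varphi_s$ is a
score. It satisfies $\E[Gf]=\E[wf^2]=P(s)\Phi_s^{\min}$. With one rollout, locality
and the Cauchy--Schwarz inequality give
$\E[Z[f]^2]\ge(\E Z[f])^2/P(s)=\Phi_s^{\min}\,\E[wf^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants $C$ and the constants in $O(\cdot)$ depend only on $n$, $\lambda$ and the
original problem. The symbols $\E_s$, $V(s)$ and $\Phi_s$ refer to the original
problem. By Lemma~\ref{lem:grpo} and $\rho(\hat g_L)\le\lambda$, every score $f$ on
the padded problem satisfies
\begin{equation}\label{eq:guarantee}
\E[Z[f]^2]\le\frac\lambda n\E[wf^2]+(\E[Gf])^2
\le\Bigl(\frac\lambda n+1\Bigr)\E[wf^2].
\end{equation}
The second step uses $\E[Gf]=\E[(G-p)f]$ and $w\ge(G-p)^2$.

\emph{A test variable.} Let $x$ be a state reached after $j<L$ filler tokens. It has
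probability $q=q_j=2^{-j}P(s)$. Let $x_\pm$ be its children, with indicators
$\one_\pm$, and let $B_\pm$ be the event that some rollout visits $x_\pm$. Put
\[
H=\one_{B_+}-\one_{B_-},\qquad U=Z[\one_+-\one_-],\qquad \mu_x=\E[UH]/q .
\]
Union bounds give $\E[H^2]\le nq$ and $\Pr(B_+\cap B_-)\le n^2q^2/4$.

\emph{A constraint on $\mu_x$.} Let $f$ be a function of the original leaves below
$s$ with $\E_s[wf^2]=1$, and let $\bar f=\E_s[f]$. Regard $f$ as a function on every
copy of this subtree. Define
\[
Z_\pm=Z[\one_\pm(f-\bar f)],\qquad
Z=Z[(\one_+-\one_-)f]=\bar fU+Z_+-Z_- .
\]
The score $(\one_+-\one_-)f$ has gradient zero by symmetry.
So~\eqref{eq:guarantee} gives $\E[Z^2]\le\lambda q/n$, and
\begin{equation}\label{eq:ZH}
|\E[ZH]|\le q\sqrt\lambda .
\end{equation}
By locality, $Z_\pm$ vanishes outside $B_\pm$. Hence
\[
(Z_+-Z_-)H=(Z_++Z_-)\bigl(1-\one_{B_+\cap B_-}\bigr).
\]
Unbiasedness gives $\E[Z_++Z_-]=q\,\E_s[(G-V(s))f]$. Since
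$\E_s[w(f-\bar f)^2]\le\max w/\min w$, inequality~\eqref{eq:guarantee} gives
$\E[Z_\pm^2]\le Cq$. By the Cauchy--Schwarz inequality, the event $B_+\cap B_-$
contributes $O(q^{3/2})$. Thus, uniformly in $f$,
\[
\E[ZH]=q\,\E_s\bigl[(G-V(s)+\mu_x)f\bigr]+O(q^{3/2}).
\]
Combine this with~\eqref{eq:ZH} and maximize over $f$, noting that $\mu_x$ does not
depend on $f$. We obtain
\[
V(s)-\mu_x\in I_j,\qquad
I_j=\bigl\{\beta:\Phi_s(\beta)\le(\sqrt\lambda+C\sqrt{q_j})^2\bigr\}.
\]
The $I_j$ are nested compact intervals that do not depend on $L$. They are all
nonempty, because $L$ can be arbitrarily large. Their intersection $I$ is therefore
nonempty, and $\Delta_j=\dist(V(s),I_j)$ increases to $\dist(V(s),I)$. Also
$|\mu_x|\ge\Delta_j$.

\emph{Summing the noise.} We have $\E[U]=0$ and
$\E[U^2]\ge(\E[UH])^2/(nq)\ge q\Delta_j^2/n$. The two tabular logits at $x$ have
scores $\pm(\one_+-\one_-)/2$. Together they contribute
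$n\E[U^2]/2\ge q\Delta_j^2/2$ to $\nu$. There are $2^j$ such states $x$, so
\[
\nu(\hat g_L)\ge\frac{P(s)}2\sum_{j<L}\Delta_j^2 .
\]
For GRPO, Lemma~\ref{lem:grpo} shows that the same two logits contribute exactly
$q\E_s[w]/2$. Every other nonterminal state $y$ contributes between $0$ and
$P(y)\max w$. These probabilities $P(y)$ sum to the expected length of a rollout in
the original problem. This gives the formula for $\nu(\gG)$, and~\eqref{eq:lower}
follows.
\end{proof}

The next lemma turns the second-moment bound into a covariance bound, also for
$\lambda>1$.

\begin{lemma}\label{lem:cov}
Let $G\in\{0,1\}$. For finite $\lambda\in(0,\bar\lambda]$ and every score $S$,
\[
\lambda M(S)-D^2\le\lambda\,n\Var(\gG).
\]
Moreover, $\bar\lambda>\kappa_1$.
\end{lemma}

\begin{proof}
We have $w=w_0+(1-2p)G$ and $\E[w]=(1+k)p(1-p)$. Hence
\[
M(S)=\E[wS^2]-\frac{(\E[wS])^2}{\E[w]}=\E[wS^2]-\frac{\chi}{1+k}D^2 .
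\]
By Lemma~\ref{lem:grpo}, the first claim follows from $1/\lambda\ge1-k-\chi/(1+k)$.

If $\chi\ge1$, then $\bar\lambda=\infty$. If $\chi<1$, then $1/\bar\lambda<1-\chi$,
so it suffices to show that $(1-\chi)\kappa_1\le1$. Put $\xi=2p-1$ and $y=2v-1$.
Using $w_0\ge p^2$, $w_1\ge(1-p)^2$ and $-2y\xi\le y^2+\xi^2$,
\[
v(1-v)h(v)\le\frac{(1-y^2)(1+\xi^2-2y\xi)}{(1-\xi^2)^2}
\le\frac{1+2\xi^2}{(1-\xi^2)^2}.
\]
Since $1-\chi=(1-5\xi^2)/(1-\xi^2)>0$, we conclude that
\[
(1-\chi)\kappa_1\le\frac{(1+2\xi^2)(1-5\xi^2)}{(1-\xi^2)^3}
\le\frac{1-3\xi^2}{(1-\xi^2)^3}\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a state with $V(s)=v$ we have
$\Phi_s(\beta)=v(1-\beta)^2/w_1+(1-v)\beta^2/w_0$. Thus $\Phi_s(v)=v(1-v)h(v)$. The
minimum over $\beta$ is attained at
\[
\beta(v)=\frac{vw_0}{vw_0+(1-v)w_1},\qquad\text{with}\qquad
\Phi_s(\beta(v))=\Bigl(\frac{w_1}{v}+\frac{w_0}{1-v}\Bigr)^{-1},
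\]
which is read as $0$ for $v\in\{0,1\}$. By the Cauchy--Schwarz inequality, this
minimum is at most $\kappa_0$, with equality at
$v^\circ=\sqrt{w_1}/(\sqrt{w_0}+\sqrt{w_1})$. In particular, $\kappa_0\le\kappa_1$.
At $v=1-p$ the minimum equals $1/(1+k)=1-1/n$, so $\kappa_0\ge1-1/n$. Also
$\kappa_0<1$, because $\sqrt{w_0}>p$ and $\sqrt{w_1}>1-p$. Lemma~\ref{lem:cov} gives
$\kappa_1<\bar\lambda$.

Every $v\in(0,1)$ is the value of a state in a problem of depth two with success
rate $p$. Indeed, for small $q>0$, let the first token lead to a state $s$ with
probability $q$, to success with probability $p-qv$, and otherwise to failure. At
$s$, let one token decide the outcome, with success probability $v$. Call this
problem $\mathcal P_v$.

\emph{Part 1.} Apply Theorem~\ref{thm:wabc} with $b(s)=\beta(V(s))$, which equals
$G$ on the leaves, and with $\lambda=\kappa_0$. The variance on one rollout is at
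most $\kappa_0\E[wS^2]-D^2$. As $\kappa_0(1-k)\le1$, this is at most
$\kappa_0\,n\Var(\gG)$. If $\lambda<\kappa_0$, then $I$ is empty at the state $s$ of
$\mathcal P_{v^\circ}$. By Theorem~\ref{thm:lower}, sufficiently long paddings at
$s$ admit no estimator with $\rho\le\lambda$.

\emph{Part 2.} Let $v\in(0,1)$ attain the maximum that defines $\kappa_1$, and pad
$\mathcal P_v$ at $s$. The closed interval $I$ is nonempty because
$\lambda\ge\kappa_0$, and it omits $v$ because $\lambda<\kappa_1$. Set
$\eta=P(s)\dist(v,I)^2/4>0$. Estimators with $\rho\le\lambda$ and $\nu<\eta L$ for
infinitely many $L$ would contradict~\eqref{eq:lower}.

\emph{Part 3.} Theorem~\ref{thm:wabc} applies with $b=V$, since
$\Phi_s(V(s))\le\kappa_1\le\lambda$. Inequality~\eqref{eq:shift} and
Lemma~\ref{lem:cov} give $\rho\le\lambda$. Inequalities~\eqref{eq:csq}
and~\eqref{eq:tab} give the bound on $\nu$.
\end{proof}

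\begin{proof}[Proof of Corollary~\ref{cor:learned}]
Extend the tree by one step. From a leaf with prediction $v_T$, draw a new return
$\tilde G\sim\mathrm{Bernoulli}(v_T)$, omitting outcomes of probability zero. This
step does not depend on $\theta$. Since $\hat A$ is centered, $v_t$ is the exact
value function of the extended problem.

Apply Theorem~\ref{thm:wabc} to the extended problem, with this value function as
$b$ and with the weight $w_{\tilde G}$. Its hypothesis holds because
$v(1-v)h(v)\le\kappa_1$ on $[0,1]$. The added step has $\alpha=v_T(1-v_T)$, weight
$c=1$ and a zero gradient term. So the resulting estimator is
\[
X=\sum_{t<T}c_t\sum_a\hat A(s_t,a)\nabla\pi_\theta(a|s_t),
\]
with the weights of Algorithm~\ref{alg:wabc}, and $\E[X]=\E[v_TS]$. The algorithm
returns $X+(G-v_T)S$, which has mean $D$.

Let $\tilde w=w_0+(1-2p)v_T$ be the mean of $w_{\tilde G}$ given the original
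rollout. Then $\tilde w\le w+\epsilon\le(1+\epsilon/w_{\min})w$. Both $w$ and
$\tilde w$ are at most $1$, and so $M(S)\le F$. Inequality~\eqref{eq:shift} for the
extended problem says that $\E[X^2]\le\lambda\min_m\E[\tilde w(S-m)^2]$. Hence
\[
\E[X^2]\le\lambda F\qquad\text{and}\qquad
\E[X^2]\le\lambda M(S)+\frac{\lambda\epsilon}{w_{\min}}F .
\]
Use the second bound for the square of $X$ and the first for the cross term. This
gives
\[
\Var\bigl(X+(G-v_T)S\bigr)\le\lambda M(S)-D^2
+\epsilon\Bigl(\frac\lambda{w_{\min}}+2\sqrt\lambda+\epsilon\Bigr)F .
\]
Now apply Lemma~\ref{lem:cov} and divide by $n$.
\end{proof}

\end{document}
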